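# Complete Federated Causal Discovery from Regrets under Unknown Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clients of a federation undergo unknown interventions, each sees its own subgraph of one causal DAG. The I-PERI algorithm of Baldo and Assaad uses regrets to collect the arrows that individual clients can orient, provided that some client is purely observational. We show that the clients jointly determine much more. Our algorithm, C-PERI, needs no observational client, runs in polynomial time, and reads one bit per query: whether the worst regret is positive. It returns every adjacency, arrow and ancestral relation that is identifiable in this model, even by a learner holding all the client distributions. With $d$ variables and maximum degree $\Delta$, it makes $O(d\min\{\Delta^2,d\}\log^3 d)$ queries in expectation, and we prove that $\Omega(d\min\{\Delta^2,d\})$ are necessary. There are three-client instances in which the limit of I-PERI has no arrow, while C-PERI orients all but one of the $\binom d2$ edges. The complete output is also attainable from finite samples under differential privacy.

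## 1 Introduction

Which causal effects can be estimated from a graph depends on which of its edges are oriented. The conditional independencies of one population determine a causal DAG only up to its Markov equivalence class, represented by a completed partially directed acyclic graph (CPDAG). Several populations can determine more, because local policies disable different causal links. Their data, however, often belong to institutions that cannot release them.

Federated causal discovery addresses this situation; Guo et al. (2026) survey the field. In PERI (Mian et al., 2023), a server proposes graphs and each client replies with a regret, which compares the proposal with the client's own graph. Baldo and Assaad (2025) extend this approach to unknown interventions that may delete edges. Their main theorem states that, if one client is observational, their algorithm I-PERI converges to the $\Phi$-CPDAG, which gathers the arrows of the client CPDAGs. They describe the associated equivalence class as the finest that can be recovered privately from regrets.

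Two centralized works are also close to ours. He and Geng (2016) merge the skeletons and v-structures of the intervened graphs. They prove soundness, and recover the observational equivalence class if every variable escapes intervention in some dataset. Chang and Taskin (2026) consider DAGs with a common causal ordering. They show that their joint score is maximized by the orderings that fit every local equivalence class, and note that this set is hard to describe. They bound it using the union of the local arrows and explore orderings by Markov chain Monte Carlo. In all three works, the guaranteed orientations derive from arrows that a single dataset already determines. Other methods use known targets (Hauser and Bühlmann, 2012), or assume that invariances between datasets reflect the graph (Jaber et al., 2020; Squires et al., 2020; Mascaro and Castelletti, 2023). Like Baldo and Assaad, we assume neither.

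We determine the exact limit of identification in this setting and show that regrets reach it. Our contributions are the following.

- **Complete identification.** We characterize the DAGs compatible with all clients. The algorithm C-PERI recovers their common adjacencies, arrows and ancestral relations in polynomial time, without an observational client. Pooling the data would identify no further relation of these kinds (Theorem 3.8).
- **Near-optimal communication.** The number of one-bit queries is optimal up to a factor $O(\log^3 d)$ at every maximum degree (Theorem 3.9). A private version has a finite-sample guarantee (Proposition 3.10), so the $\Phi$-CPDAG is not the limit of private regret-based discovery.
- **Separations.** The gain over the $\Phi$-CPDAG can be $\binom d2-1$ arrows. No system of orientation rules of bounded size is complete, even for three clients (Section 4).

Section 2 fixes the model, Section 3 presents the algorithm and its guarantees, Section 4 compares its output with earlier ones, and Section 5 discusses limitations. All proofs are in Appendix A.

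## 2 Preliminaries & Problem Setup

**Causal Graphs.** All graphs have vertex set $\mathbb V=\{1,\dots,d\}$, with $d\ge2$. A v-structure is a triple $a\to v\leftarrow b$ with $a,b$ non-adjacent. We write $\mathcal C(D)$ for the CPDAG of a DAG $D$, and $[C]$ for the class represented by a CPDAG $C$. An edge of $C$ is directed exactly when all members of $[C]$ agree on it. The connected components of its undirected part are its *chain components*. For an undirected graph $A$ and an ordering $\pi$ of $\mathbb V$, the DAG $A_\pi$ directs each edge of $A$ toward its later endpoint. We use three standard facts.

- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). Equivalent DAGs factorize the same densities.
- **(F2)** The vertices of a chain component have the same parents in $C$. If $D,D'\in[C]$, then reorienting one chain component of $D$ as in $D'$ gives a member of $[C]$ (Andersson et al., 1997).
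- **(F3)** If $Q$ is a set of pairwise adjacent undirected neighbors of $v$ in $C$, some member of $[C]$ gives $v$ the parent set $\mathrm{Pa}_C(v)\cup Q$ (Maathuis et al., 2009, Lemma 3.1). It can be found in polynomial time (Dor and Tarsi, 1992).

**Interventions.** A causal model on a DAG $G$ assigns to each variable a conditional density given its parents. Client $k\in\{1,\dots,K\}$ has an unknown target set $\Phi^k$. At each target, the conditional is replaced by one that uses all, some or none of the original parents. The resulting distribution $P_k$ factorizes according to a spanning subgraph $G_k$ of $G$, and every spanning subgraph can arise. The client holds a dataset $\mathbb D^k$ of $n^k$ independent draws from $P_k$.

Let $C_k=\mathcal C(G_k)$, let $S_k$ be its skeleton, and put $S=\bigcup_k S_k$. Let $\Delta$ be the maximum degree of $S$, taken to be $1$ if $S$ has no edge. The following condition is required by I-PERI. We use it only where stated.

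**Assumption 2.1.** Some client has $\Phi^k=\emptyset$.

**Regret-based Federated Causal Discovery.** We treat a score $L$ as a loss that is constant on Markov equivalence classes. The scores are *exact* if, for every $k$, the minimizers of $L(\cdot,\mathbb D^k)$ are the members of $[C_k]$. We call $L$ *consistent* if this event has probability tending to one as $n^1,\dots,n^K\to\infty$. BIC is consistent for faithful Gaussian and multinomial models (Chickering, 2002).

Under Assumption 2.1, the $\Phi$-CPDAG $\Phi(G)$ has the skeleton of $G$ and the arrows that occur in at least one $C_k$. Baldo and Assaad's theorem says that I-PERI converges to $\Phi(G)$ when each client knows $C_k$, the score is consistent, and Assumption 2.1 holds. It gives no bound on queries or running time.

## 3 Complete Federated Causal Discovery from Regrets

An undirected CPDAG still carries information about directions. Suppose that $G$ has edges $A\to B\to C$ and $A\to C$. One client loses $A\to C$ and sees $A-B-C$. Another loses $B\to C$ and sees $B-A-C$. Neither can orient an edge. But the first knows that $B$ is not last in the causal order, and the second knows that $A$ is not last. Together they imply $A\to C\leftarrow B$. Complete-PERI, or C-PERI, finds all consequences of such constraints.

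As in I-PERI, a client masks the proposed graph before scoring it. Our masking also resolves undirected edges in the client's favor.

**Definition 3.1 (Completed masking).** Let $H$ be a partially directed graph with no directed cycle. Delete its edges outside $S_k$ and orient the remaining undirected edges to obtain a DAG $\kappa(H,C_k)$, choosing a member of $[C_k]$ whenever possible. The regret of client $k$ and the answer to the *query* $H$ are
$$
R_k(H)=L(\kappa(H,C_k),\mathbb D^k)-L(C_k,\mathbb D^k),
\qquad
\rho(H)=\mathbf 1\Big\{\max_k R_k(H)>0\Big\}.
$$

With exact scores, $\rho(H)=0$ if and only if $\kappa(H,C_k)\in[C_k]$ for all $k$. The server uses nothing but these bits.

### 3.1 Federated Skeleton

For a set $F$ of vertex pairs, let $H_F$ be the complete undirected graph with $F$ deleted. Its mask can belong to $[C_k]$ exactly when $F$ contains no edge of $S_k$. With exact scores, $\rho(H_F)$ therefore tells whether $F$ contains an edge of $S$.

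The server starts with the set of all pairs and recursively halves every set whose answer is $1$. The recursion tree has depth $O(\log d)$, at most $|S|$ positive nodes per level, and $O(d^2)$ nodes. This recovers $S$ with
$$
O(\min\{d\Delta\log d,\ d^2\}) \tag{1}
$$
queries.

### 3.2 Complete Orientation

**Definition 3.2 (Compatible DAGs and the $\Phi$-essential graph).** A DAG is *compatible* if, for every $k$, it has a spanning subgraph in $[C_k]$. For $u\ne v$, write $u\prec v$ if $u$ is an ancestor of $v$ in every compatible DAG. The *$\Phi$-essential graph* $\mathcal E$ has skeleton $S$, and its edge between $u$ and $v$ is directed $u\to v$ exactly when $u\prec v$.

There may be exponentially many compatible DAGs. We describe them through a condition on single vertices.

**Definition 3.3 (Blocking).** A set $P\subseteq\mathbb V\setminus\{v\}$ *blocks* $v$ if, for some $k$, it contains either

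- a child of $v$ in $C_k$, or
- two undirected neighbors of $v$ in $C_k$ that are non-adjacent in $C_k$.

Supersets of blocking sets are blocking, and every minimal blocking set consists of one or two neighbors of $v$ in $S$. Let $H_{v,P}$ be the complete graph with arrows $u\to v$ for $u\in P$ and all other edges undirected.

**Lemma 3.4.** *With exact scores, $\rho(H_{v,P})=1$ if and only if $P$ blocks $v$. The masks of $H_{v,P}$ and $H_F$ can be computed in polynomial time.*

**The Compatible Class.** Call an ordering $\pi$ *admissible* if $(S_k)_\pi\in[C_k]$ for every $k$. Call a set $U\ni z$ a *trap for $z$* if every $v\in U\setminus\{z\}$ is blocked by $U\setminus\{v\}$. We search for traps as follows.

> **Peel$(z)$.** Start with $U=\mathbb V$. While some $v\in U\setminus\{z\}$ is not blocked by $U\setminus\{v\}$, delete the lowest-numbered such vertex. Return $U$.

**Theorem 3.5 (Characterization of the compatible class).**

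1. *An ordering is admissible if and only if no vertex is blocked by the set of its predecessors.*
2. *A DAG is compatible if and only if its skeleton contains $S$ and it has an admissible topological ordering. In that case, all its topological orderings are admissible.*
3. *For $u\ne z$, the following are equivalent: (a) $u\prec z$; (b) $u$ precedes $z$ in every admissible ordering; (c) $u$ belongs to a trap for $z$; (d) $u\in\mathrm{Peel}(z)$.*

Deleting possible sinks is the method of Dor and Tarsi (1992) for extending one partially directed graph. Part 1 shows that the joint constraints of the clients, read in reverse order, are AND/OR precedence constraints. The greedy argument for part 3 is known for such constraints when they are listed explicitly (Möhring et al., 2004).

The admissible orderings are the maximizers of the joint score of Chang and Taskin (2026, Lemma 1). Their Theorem 1 gives a sufficient condition for there to be only two. It is the case of one-element blocking sets in the following exact criterion.

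**Corollary 3.6.** *Let $d\ge3$ and let $(1,\dots,d)$ be a topological ordering of $G$. The admissible orderings are exactly $(1,2,3,\dots,d)$ and $(2,1,3,\dots,d)$ if and only if $\{2,3\}$ blocks $1$ and, for every $2\le i<d$, the set $\{1,\dots,i+1\}\setminus\{i\}$ blocks $i$.*

**Saving Queries.** Our server has no list of the constraints. Listing them, or running all calls to Peel directly, can take order $d^3$ queries. Instead, the server stores for each blocked vertex one *witness*, a blocking subset of $U$ of size at most two. It reconsiders that vertex only when an element of the witness is deleted. This borrows the watched literals of SAT solvers (Moskewicz et al., 2001). To make replacements rare, we select witnesses by random priorities, in the spirit of the least-element lists of Cohen (1997).

**Lemma 3.7.** *With exact scores, $\mathrm{Peel}(z)$ can be computed without error in polynomial time, using $O(d\log^3d)$ queries in expectation.*

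> **Algorithm C-PERI.**
> 1. Recover $S$ as in Section 3.1, and compute $\Delta$.
> 2. Compute $\mathrm{Peel}(z)$ for every $z$. If $\Delta^2\le d$, do so offline after querying $H_{v,P}$ for every $v$ and every set $P$ of one or two neighbors of $v$ in $S$. Otherwise use Lemma 3.7.
> 3. Report $u\prec z$ for all $u\in\mathrm{Peel}(z)\setminus\{z\}$, and orient $S$ accordingly.

We can now state the main result.

**Theorem 3.8 (Correctness and completeness of C-PERI).** *Let $G$ and the client interventions be arbitrary. Suppose that each client knows $C_k$ and that $L$ is consistent. Whenever the scores are exact, and hence with probability tending to one, C-PERI returns $\mathcal E$ and $\prec$. Moreover:*

1. ***Soundness.** Every reported adjacency, arrow and ancestral relation holds in $G$. Under Assumption 2.1, $\mathcal E$ has the skeleton of $G$ and contains all arrows of $\Phi(G)$.*
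2. ***Completeness.** Consider an unreported statement of the form "$u$ and $v$ are adjacent", "$u\to v$", or "$u$ is an ancestor of $v$", with $u\ne v$. It is false in some causal model that, under suitable interventions, generates the same distributions $P_1,\dots,P_K$ and the same CPDAGs $C_1,\dots,C_K$. If the true model satisfies Assumption 2.1, this model can be chosen to satisfy it too.*
3. ***Cost.** With exact scores, the expected number of queries is $O(d\min\{\Delta^2,d\}\log^3d)$, whatever the number of clients. The computation of each party, counting a score evaluation as one step, is polynomial in $d$.*

Part 2 places no restriction on the learner. In this model, federation therefore costs nothing in identifiability. The query bound cannot be improved by more than its logarithmic factor.

**Theorem 3.9 (Query lower bound).** *Let $d\ge16$, $1\le\Delta<d$ and $K\ge d^2$. Consider any randomized server that receives one bit per query and has no other access to the instance. Suppose it returns $(\mathcal E,\prec)$ with probability at least $2/3$ whenever $G$ has maximum degree at most $\Delta$. Then on some such instance it makes $\Omega(d\min\{\Delta^2,d\})$ queries in expectation.*

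### 3.3 Privacy Guarantees

A client can answer all queries from an estimate $\widehat C_k$ of its CPDAG, using the loss $\mathbf 1\{D\notin[\widehat C_k]\}$. It thus suffices to privatize that estimate once, and the privacy cost does not grow with the number of queries. We use subsampling and voting (Thakurta and Smith, 2013) and the exponential mechanism (McSherry and Talwar, 2007).

Recall that a mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(\mathbb D)\in A]\le e^\epsilon\Pr[M(\mathbb D')\in A]+\delta$ for every event $A$ and all datasets differing by the replacement of one record.

**Proposition 3.10.** *Suppose that each client has a learner that returns $C_k$ with probability at least $3/4$ from $n_0$ samples. Let $0<\epsilon\le1$, $0\le\delta<1$ and $0<\beta<1$. There is a version of C-PERI in which the entire sequence of messages of each client is $(\epsilon,\delta)$-differentially private. It returns $(\mathcal E,\prec)$ with probability at least $1-\beta$ using, per client,*
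$$
O\!\Big(\frac{n_0}{\epsilon}\Big(d^2+\log\frac{2K}{\beta}\Big)\Big)\text{ samples if }\delta=0,
\qquad
O\!\Big(\frac{n_0}{\epsilon}\log\frac{2K}{\beta\delta}\Big)\text{ samples if }\delta>0.
$$

Any consistent local learner provides a finite $n_0$. Privacy holds for all datasets, even if the server sees the individual regrets.

## 4 Comparisons

We compare $\mathcal E$ with earlier outputs by exact calculation; we report no simulations. In the first two propositions, $d\ge3$ and $G$ is the complete DAG with ordering $(1,\dots,d)$. Client 1 is observational, and client 2 retains only the path $1\to2\to\dots\to d$. Thus Assumption 2.1 holds.

**Proposition 4.1 (Size of the gain).** *Let client 3 retain only $1\to2$ and the edges $i-2\to i$ for $3\le i\le d$. Then $\Phi(G)$ has no arrow and admits $d!$ acyclic orientations. The graph $\mathcal E$ orients every edge except the one between $1$ and $2$.*

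No client has an arrow in this instance. Hence the merged graph of He and Geng is also undirected, and the bound of Chang and Taskin excludes no ordering.

One might hope to obtain $\mathcal E$ by closing $\Phi(G)$ under the rules of Meek (1995), supplemented by rules for patterns such as the triangle of Section 3. This is impossible.

**Proposition 4.2 (Local rules are incomplete).** *Let client 3 retain only $2\leftarrow1\to d$. Then $\mathcal E$ contains $u\to d$ for every $u<d$. Yet for every proper subset $W\subset\mathbb V$, the instance formed by the subgraphs induced on $W$ has no arrow in its $\Phi$-essential graph.*

Consider a sound rule whose premise is a pattern of edges and non-edges, in the server graph and the client CPDAGs, on fewer than $d$ vertices. All these graphs are initially undirected here. If the rule produced the first arrow, it would also produce it in a proper induced instance, contradicting soundness. Bodirsky and Kára (2010) prove a related failure of local inference for temporal constraints.

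Finally, suppose it is known that each target keeps either all of its parents or none. Let $I_k$ be the set of vertices whose incoming edges are cut at client $k$. The server now broadcasts $S$ after step 1. Client $k$ reports a positive regret on $H_{v,P}$ in one additional case: $P$ contains both a neighbor of $v$ in $S_k$ and a neighbor of $v$ in $S\setminus S_k$.

**Proposition 4.3 (Perfect structural interventions).** *Under Assumption 2.1, this variant is sound and complete, in the sense of Theorem 3.8, within the restricted model, and has the same cost. Its output agrees with the known-target essential graph of Hauser and Bühlmann (2012) for $\mathcal I=(I_1,\dots,I_K)$, except possibly inside chain components of $\mathcal C(G)$ that have no parent.*

## 5 Discussion and Conclusion

The clients' CPDAGs jointly constrain the causal order far beyond the arrows they contain. C-PERI extracts every adjacency, arrow and ancestral relation that these constraints imply. It does so from the sign of the worst regret, with nearly the fewest possible queries, and without an observational client.

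Completeness refers to the model of Section 2, in which any mechanism may change. Stronger assumptions, such as sparse mechanism changes or faithfulness of invariances across clients, can identify more. Like I-PERI, our method excludes latent confounding and relies on correct local CPDAGs. The lower bound concerns an output that includes $\prec$, and its construction uses many clients, none of them required to be observational. For unrestricted degree, counting skeletons gives $\Omega(d^2)$ already for one observational client. We leave open whether the factor $\log^3d$ can be reduced.

## A Proofs

### Proof of Lemma 3.4

Client $k$ has zero regret on $H_{v,P}$ exactly when some member of $[C_k]$ makes every $S_k$-neighbor of $v$ in $P$ a parent of $v$.

This is impossible if $P$ contains a child of $v$ in $C_k$. It is also impossible if $P$ contains two non-adjacent undirected neighbors of $v$. They would form a v-structure, whose edges would be directed in $C_k$ by (F1). In all other cases, the undirected neighbors of $v$ in $P$ are pairwise adjacent, and (F3) supplies the required member in polynomial time. Taking the maximum over $k$ proves the equivalence.

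If no such member exists, the client may orient $S_k$ along any ordering that ends in $v$. For $H_F$, it takes any member of $[C_k]$ if $F$ contains no edge of $S_k$, and any acyclic orientation of $S_k\setminus F$ otherwise. ∎

### Proof of Theorem 3.5

*Part 1.* Suppose $\pi$ is admissible. Then $(S_k)_\pi\in[C_k]$ makes every earlier $S_k$-neighbor of $v$ a parent of $v$. By the preceding proof, the predecessors of $v$ do not block it.

Conversely, suppose no vertex is blocked by its predecessors, and put $D=(S_k)_\pi$. If $v\to w$ in $C_k$, then $\{w\}$ blocks $v$, so $v$ precedes $w$. Hence $D$ has all arrows of $C_k$, and in particular all v-structures of the class. Now let $a\to v\leftarrow b$ be a v-structure of $D$. The set $\{a,b\}$ does not block $v$, so by the preceding proof some member of $[C_k]$ has both $a$ and $b$ as parents of $v$. The triple is therefore a v-structure of the class. By (F1), $D\in[C_k]$.

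*Part 2.* A compatible DAG must contain every $S_k$ in its skeleton. Let $D$ be any DAG whose skeleton contains $S$. It has exactly one spanning subgraph with skeleton $S_k$, and that subgraph equals $(S_k)_\pi$ for every topological ordering $\pi$ of $D$. Both assertions follow. In particular, $S_\pi$ is compatible for every admissible $\pi$.

*Part 3.* If $z$ precedes $u$ in an admissible $\pi$, then $u$ is not an ancestor of $z$ in the compatible DAG $S_\pi$. If $u$ is not an ancestor of $z$ in some compatible DAG, that DAG has a topological ordering with $z$ before $u$, and this ordering is admissible by part 2. Thus (a) and (b) are equivalent.

Peel$(z)$ stops at a trap for $z$, so (d) implies (c).

Let $U$ be a trap for $z$ and let $\pi$ be admissible. The last vertex $v$ of $U$ in $\pi$ is preceded by all of $U\setminus\{v\}$. By part 1 and monotonicity, this set does not block $v$. Hence $v=z$, and (c) implies (b).

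Finally, let $U=\mathrm{Peel}(z)$. Take a topological ordering $\pi_0$ of $G$, which is admissible because $G$ is compatible. Define $\pi$ by listing $U$ in the order $\pi_0$, followed by the deleted vertices in reverse order of deletion.

- The predecessors in $\pi$ of a vertex of $U$ are among its predecessors in $\pi_0$, so they do not block it.
- The predecessors of a deleted vertex are the vertices that remained after its deletion. They do not block it, by the deletion rule.

Thus $\pi$ is admissible, and it places every vertex outside $U$ after $z$. So (b) implies (d). ∎

### Proof of Corollary 3.6

The ordering $(1,\dots,d)$ is admissible. Exchanging its first two entries changes no v-structure of any client: these two vertices have at most one parent each, and all other parent sets are unchanged. So $(2,1,3,\dots,d)$ is admissible too.

If the stated conditions hold, monotonicity makes $\{1,\dots,j\}$ a trap for $j$ for each $j\ge3$. By Theorem 3.5, there is no other admissible ordering.

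If the condition at some $2\le i<d$ fails, exchanging $i$ and $i+1$ gives a third admissible ordering, by Theorem 3.5(1). Indeed, only $i$ gains a predecessor, and it remains unblocked. If $\{2,3\}$ does not block $1$, the same reasoning applies to $(2,3,1,4,\dots,d)$. ∎

### Proof of Lemma 3.7

Give each vertex $w$ an independent priority $r(w)$, uniform on $(0,1)$. Prefixes of a set refer to increasing priority.

*Finding a witness.* Fix $v$ and a set $P$ that blocks it. The *pivot* $y$ of $P$ is the last element of its shortest blocking prefix. Let $B$ be the part of $P$ before $y$. Then $B$ does not block $v$, while $B\cup\{y\}$ does.

If $\{y\}$ blocks $v$, set $W(P)=\{y\}$. Otherwise let
$$
N_y=\{x\in\mathbb V\setminus\{v,y\}:\{x,y\}\text{ blocks }v\}.
$$
Minimal blocking sets have at most two elements. Hence, for $B'\subseteq B$, the set $B'\cup\{y\}$ blocks $v$ exactly when $B'$ meets $N_y$. In particular, $B$ meets $N_y$. Set $W(P)=\{x,y\}$, where $x$ has least priority in $P\cap N_y$; this $x$ lies in $B$.

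One binary search over prefixes of $P$ finds $y$, and a second over prefixes of $B$ finds $x$. So $O(\log d)$ queries either show that a given set is not blocking or produce its witness. Locating one edge by binary search is standard in hidden graph learning (Angluin and Chen, 2008).

*Running Peel.* For each $v\ne z$, first compute $W(\mathbb V\setminus\{v\})$ or mark $v$ as free. After a deletion, repeat this computation on $U\setminus\{v\}$ for those remaining $v$ whose witness contained the deleted vertex. Free vertices stay free, and vertices with an intact witness stay blocked. The server thus always knows which vertices may be deleted.

In particular, the sequence of deletions is that of the deterministic procedure Peel$(z)$, and does not depend on the priorities.

Fix $v$. List the sets $U\setminus\{v\}$ that occur during the run and block $v$, in increasing order, as
$$
P_1\subset P_2\subset\dots\subset P_s,\qquad s\le d.
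$$
These sets are deterministic. A discarded witness never returns, so the number of computations for $v$ is at most $1+M$, where $M$ is the number of distinct sets $W(P_t)$. We show that $\mathbb E M=O(\log^2d)$. We may assume $s\ge1$.

*There are few pivots.* Let $y_t$ be the pivot of $P_t$ and put $\tau_t=r(y_t)$, so that $\tau_{t+1}\le\tau_t$. Condition on $y_t=y$, on $\tau_t=\tau$, and on the set
$$
A=\{w\in P_{t+1}:r(w)<\tau\}.
$$
Given $r(y)=\tau$ and $A$, the event $y_t=y$ says only that $A\cap P_t$ is not blocking and $(A\cap P_t)\cup\{y\}$ is. It places no further condition on the priorities in $A$. These are therefore independent and uniform on $(0,\tau)$.

The pivot changes exactly when $A$ blocks $v$. In that case, fix a blocking subset of $A$ of size at most two, chosen as a function of $A$ alone. The largest priority in this subset bounds $\tau_{t+1}$ from above. The conditional expectation of $\ln(\tau_t/\tau_{t+1})$ is then at least
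$$
\int_0^1 2x\ln(1/x)\,dx=\tfrac12 .
$$
Consequently $\Pr[y_{t+1}\ne y_t]\le2\,\mathbb E\ln(\tau_t/\tau_{t+1})$. Summing over $t$, the number $Y$ of distinct pivots satisfies
$$
\mathbb E Y\le1+2\,\mathbb E\ln\frac1{\min_w r(w)}=1+2h_d,
\qquad h_d=\sum_{j=1}^d\frac1j. \tag{2}
$$
The equality holds because the maximum of $d$ independent standard exponential variables has mean $h_d$.

*Each pivot has few partners.* If $\{y\}$ blocks $v$, there is only one witness with pivot $y$. For any other fixed $y$, list $P_s\cap N_y$ in order of entry into the sets $P_t$, breaking ties by vertex number. This list is deterministic. Every partner of $y$ has smaller priority than all elements before it in the list. Let $Z_y$ count the elements with this property.

The corresponding record indicators are independent, and the $j$th has mean $1/j$. Thus
$$
\mathbb E\,2^{Z_y}\le\prod_{j=1}^d(1+1/j)=d+1.
$$
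By Markov's inequality and a union bound, all $Z_y$ are at most $3\log_2(d+1)$ except with probability at most $1/d$. Outside that exceptional event $M\le3Y\log_2(d+1)$, and always $M\le d$. With (2),
$$
\mathbb E M\le3(1+2h_d)\log_2(d+1)+1=O(\log^2d).
$$
Each computation costs $O(\log d)$ queries, and there are $d-1$ choices of $v$. This gives the query bound. There are at most $O(d^2)$ computations in any run, so the time is polynomial. ∎

### Proof of Theorem 3.8

With exact scores, step 1 returns $S$. If $\Delta^2\le d$, the queries of step 2 reveal all minimal blocking sets, by Lemma 3.4. Otherwise Lemma 3.7 applies. In both cases every $\mathrm{Peel}(z)$ is computed correctly, and Theorem 3.5(3) shows that the output is $(\mathcal E,\prec)$.

*Soundness.* The DAG $G$ is compatible, so its skeleton contains $S$ and it satisfies every relation $u\prec v$. If $u\prec v$ and the two vertices are adjacent, acyclicity forces $u\to v$. Under Assumption 2.1, some $G_k$ equals $G$, so $S$ is the skeleton of $G$. An arrow of $\Phi(G)$ is an arrow of some $C_k$. It therefore lies in every compatible DAG, and hence in $\mathcal E$.

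*Completeness.* We first choose an admissible ordering $\pi$ such that the statement fails in $G'=S_\pi$. If the statement asserts an adjacency or an arrow on a pair outside $S$, any admissible ordering works. Otherwise it asserts $u\to v$, or that $u$ is an ancestor of $v$, while $u\not\prec v$. Theorem 3.5(3) then gives an admissible ordering with $v$ before $u$.

Put $G'_k=(S_k)_\pi$. This is a spanning subgraph of $G'$ with CPDAG $C_k$. By (F1),
$$
P_k(x)=\prod_{w\in\mathbb V}P_k\big(x_w\mid x_{\mathrm{Pa}_{G'_k}(w)}\big). \tag{3}
$$
Take any causal model on $G'$. Let client $k$ target the vertices whose parent set or conditional in (3) differs from that model, and install the conditionals of (3) there. This is an allowed intervention, with graph $G'_k$ and distribution $P_k$.

If client $k_0$ is observational in the true model, then $S_{k_0}=S$ and $G'_{k_0}=G'$. Choose the conditionals of $P_{k_0}$ as the model on $G'$. Client $k_0$ then has no targets, so Assumption 2.1 is preserved. The construction also preserves faithfulness of each $P_k$ to its client graph, since $G'_k$ and $G_k$ are Markov equivalent.

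*Cost.* Step 1 costs (1). Step 2 uses at most $d\big(\Delta+\binom\Delta2\big)\le d\Delta^2$ queries if $\Delta^2\le d$, and $O(d^2\log^3d)$ in expectation otherwise. Lemmas 3.4 and 3.7 give the polynomial running time. ∎

### Proof of Theorem 3.9

Suppose there are $N\ge4$ instances with pairwise distinct outputs, and that the server makes at most $Q$ queries in expectation on each. By Markov's inequality, on each instance it is correct within $3Q$ queries with probability at least $1/3$. Once its random choices are fixed, it can produce at most $2^{3Q}$ different outputs within that many queries. Averaging gives $N/3\le2^{3Q}$, so $Q=\Omega(\log N)$. It remains to construct enough instances.

Let $q=\lfloor\min\{\Delta,\sqrt d\}/4\rfloor$. If $q=0$, then $\Delta\le3$. The subgraphs of a matching give $2^{\lfloor d/2\rfloor}$ different skeletons, which suffices. Assume now that $q\ge1$, and put $T=\lfloor d/(6q)\rfloor$. Since $d\ge16q^2$, we have $T\ge2$ and $T\ge d/(12q)$.

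*The first client.* For $i,j\in\{1,\dots,q\}$, take disjoint directed paths
$$
a_i^1\to\dots\to a_i^T,\qquad c_j^1\to\dots\to c_j^T.
$$
Give the first vertex of each path two new parents that have no other neighbors. For every pair $(i,j)$, add a vertex $u_{ij}$ with parents $a_i^T$ and $c_j^T$. Call this DAG $D_0$; it is the graph of the first client.

The DAG $D_0$ is alone in its Markov equivalence class. The two edges entering each path form a v-structure. Proceeding along the path and on to the vertices $u_{ij}$, reversing the next edge would create a new v-structure.

*The other clients.* Add disjoint sets $B_1,\dots,B_T$ of $q$ new vertices each, isolated in $D_0$. Choose any set $\mathcal F$ of triples $(b,i,j)$ with $b\in\bigcup_tB_t$ and $i,j\in\{1,\dots,q\}$. For each triple in $\mathcal F$ with $b\in B_t$, create a client whose only edges are
$$
a_i^t\leftarrow b\to c_j^t .
$$
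Let $G$ be the union of the client graphs. It is acyclic, because every $b$ is a source.

The construction uses $q^2+4q+3qT\le5d/16+d/2\le d$ vertices and at most $1+q^3T\le d^2$ clients. Its maximum degree is at most $2q+2\le\Delta$. Pad it with isolated vertices and with clients whose graphs are empty.

*The output determines $\mathcal F$.* An ordering is admissible exactly when it is topological for $D_0$ and, for each $(b,i,j)\in\mathcal F$ with $b\in B_t$, it puts $b$ before at least one of $a_i^t,c_j^t$. We claim that
$$
b\prec u_{ij}\iff(b,i,j)\in\mathcal F .
$$
If the triple is in $\mathcal F$, then in every admissible ordering $b$ precedes one of $a_i^t,c_j^t$, and both of these precede $u_{ij}$.

If it is not, list first all vertices of $\bigcup_tB_t$ other than $b$. Next list $u_{ij}$ and its ancestors in $D_0$, in topological order. Then list $b$, and finally the remaining vertices in topological order. Among the level-$t$ path vertices, only $a_i^t$ and $c_j^t$ precede $b$. The ordering is therefore admissible, and it puts $u_{ij}$ before $b$. This proves the claim.

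Distinct sets $\mathcal F$ thus give distinct outputs. Since $q\ge\min\{\Delta,\sqrt d\}/8$,
$$
\log_2N=q^3T\ge\frac{dq^2}{12}\ge\frac{d\min\{\Delta^2,d\}}{768}. \qquad∎
$$

### Proof of Proposition 3.10

Client $k$ runs its learner on $T$ disjoint blocks of $n_0$ records. Let $N(C)$ count the blocks that return $C$. For fixed random choices of the learner, replacing one record changes each count by at most one. If $T\ge72\ln(2K/\beta)$, Hoeffding's inequality gives
$$
\Pr[N(C_k)<2T/3]\le e^{-T/72}\le\frac{\beta}{2K}. \tag{4}
$$

*The case $\delta=0$.* There are $4^{\binom d2}\le2^{d^2}$ partially directed graphs on $\mathbb V$. Draw one with probability proportional to $\exp(\epsilon N(C)/2)$. Let $\widehat C_k$ be this graph if it is a CPDAG, and the empty graph otherwise. Replacing a record changes each weight, and the sum of the weights, by a factor of at most $e^{\epsilon/2}$. Hence $\widehat C_k$ is $(\epsilon,0)$-differentially private.

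If $N(C_k)\ge2T/3$, every other count is at most $T/3$, so the error probability is at most $2^{d^2}e^{-\epsilon T/6}$. This is at most $\beta/(2K)$ once $T\ge6\epsilon^{-1}(d^2+\ln(2K/\beta))$.

*The case $\delta>0$.* Let $N^*=\max_CN(C)$ and let $Z$ be Laplace noise of scale $1/\epsilon$. If
$$
N^*+Z>T/2+1+\epsilon^{-1}\ln(1/\delta),
$$
let $\widehat C_k$ be a graph with the most votes. Otherwise let it be the empty graph.

Consider two neighboring datasets. If either has $N^*>T/2+1$, the same graph has a strict majority in both. The output is then the same function of $N^*+Z$, whose densities under the two datasets differ by a factor of at most $e^\epsilon$. If neither does, each passes the test with probability at most $\delta/2$. In both cases the privacy inequality holds.

If $N(C_k)\ge2T/3$ and $T\ge6+6\epsilon^{-1}\ln(K/(\beta\delta))$, the Laplace tail bound shows that $\widehat C_k=C_k$ except with probability at most $\beta/(2K)$.

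*Conclusion.* In either case, (4) and a union bound show that all estimates are correct with probability at least $1-\beta$. The losses $\mathbf 1\{D\notin[\widehat C_k]\}$ are then exact, and Theorem 3.8 applies. The messages of client $k$ depend on its records only through $\widehat C_k$, so they are private by post-processing. The sample size $n_0T$ has the stated order. ∎

### Proof of Proposition 4.1

The CPDAG of a complete DAG is undirected. The graphs of clients 2 and 3 are spanning trees directed away from a root. Such a tree can be rerooted at any vertex without creating a v-structure, so their CPDAGs are undirected too. Hence $\Phi(G)$ is the complete undirected graph.

In $C_3$, the vertices $2$ and $3$ are non-adjacent neighbors of $1$, so $\{2,3\}$ blocks $1$. By $C_2$, the set $\{i-1,i+1\}$ blocks $i$ for $2\le i<d$. Corollary 3.6 leaves exactly two admissible orderings, which differ only on the pair $\{1,2\}$. Theorem 3.5(3) gives the result. ∎

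### Proof of Proposition 4.2

All client CPDAGs are undirected. The minimal blocking sets are $\{2,d\}$ for vertex $1$, and $\{i-1,i+1\}$ for each $2\le i<d$. Thus $\mathbb V$ is a trap for $d$, which proves the first assertion.

In the instance induced on $W$, the CPDAGs are again undirected, and the minimal blocking sets are those above that lie in $W$. Let $U\subseteq W$ have at least two elements. We find two vertices $v\in U$ that are not blocked by $U\setminus\{v\}$. One is $\max U$. If $\{1,2,d\}\not\subseteq U$, another is $\min U$. Otherwise let $j$ be the smallest vertex missing from $U$. Then $3\le j<d$, and $j-1$ is a second unblocked vertex.

Hence no trap has two or more elements, and Theorem 3.5(3) shows that there is no arrow. ∎

### Proof of Proposition 4.3

Write $D^{(I)}$ for the DAG $D$ with all edges into $I$ deleted. Call a DAG $D$ with skeleton $S$ *perfectly compatible* if, for each $k$, there is a set $I'_k$ with $D^{(I'_k)}\in[C_k]$. The true DAG $G$ has this property.

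The DAG $S_\pi$ is perfectly compatible exactly when, for every $k$, we have $(S_k)_\pi\in[C_k]$ and each vertex has either all or none of its incoming edges in $S_k$. Extend Definition 3.3 by the additional case of Section 4. By Theorem 3.5(1), the condition then says precisely that no vertex is blocked by its predecessors.

Blocking remains monotone, and minimal blocking sets still consist of one or two neighbors in $S$. The proofs of Theorem 3.5(3), Lemma 3.7 and Theorem 3.8 therefore apply, with perfectly compatible DAGs and their topological orderings in place of compatible DAGs and admissible orderings. In the model built from (3), each vertex keeps all or none of its parents. That model thus belongs to the restricted class.

For the comparison, we use Theorem 10 of Hauser and Bühlmann (2012). For a family $\mathcal I$ containing $\emptyset$, it gives two conditions, each equivalent to $\mathcal I$-Markov equivalence of $D$ and $G$:

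- (i) $D^{(I)}$ and $G^{(I)}$ are Markov equivalent for all $I\in\mathcal I$;
- (ii) $D$ and $G$ are Markov equivalent, and $D^{(I)}$ and $G^{(I)}$ have the same skeleton for all $I\in\mathcal I$.

Their essential graph directs the edges on which all such $D$ agree. By (i), every such $D$ is perfectly compatible, so each of our arrows is one of theirs. Both graphs contain the arrows of $\mathcal C(G)$.

Now let $J$ be a chain component of $\mathcal C(G)$ with a parent $w$. Let $D$ be perfectly compatible, with sets $I'_k$. By Assumption 2.1, $D$ is Markov equivalent to $G$. By (F2), both contain $w\to v$ for every $v\in J$. This edge is missing from $S_k$ exactly when $v\in I_k$, and also exactly when $v\in I'_k$. Hence $I_k\cap J=I'_k\cap J$.

Let $D'$ be $G$ with $J$ reoriented as in $D$. By (F2), $D'$ is Markov equivalent to $G$. Cutting $I_k$ from $D'$ removes the same edges inside $J$ as cutting $I'_k$ from $D$, and the same edges elsewhere as cutting $I_k$ from $G$. So $D'^{(I_k)}$ has skeleton $S_k$, and (ii) holds.

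Every orientation of $J$ that occurs in a perfectly compatible DAG therefore occurs in the known-target class. The two graphs agree inside $J$. ∎
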